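\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\gG}{\mathcal{G}}
\newcommand{\sN}{\mathbb{N}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\relu}{\operatorname{re}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cnt}{\operatorname{cnt}}
\newcommand{\pt}{\operatorname{pt}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\hit}{\operatorname{hit}}
\newcommand{\orpg}{\mathrm{ORP}_{\mathsf{graph}}}
\newcommand{\arpg}{\mathrm{ARP}_{\mathsf{graph}}}
\newcommand{\phiunb}{\Phi_{\mathsf{unb}}}

\title{A Short Proof of the Limits in Formal Verification of\\ Message-Passing Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

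\begin{document}
\maketitle

\begin{abstract}
S\"alzer and Lange proved that no algorithm decides output reachability for graph-classifier Message Passing Neural Networks (MPNN), even if the degree of the input graphs is bounded. We give a one-page proof of this theorem. It reduces Post's Correspondence Problem to a one-layer MPNN, which is written down in full in three formulas. It uses no intermediate logic and no analysis of the shape of the input graph. The proof also gives slightly more than the original: the problem is undecidable already over paths whose nodes are labelled with nine natural numbers.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Before a Graph Neural Network (GNN) is trusted with a safety-critical task, one would like to know whether some valid input makes it produce an unwanted output. This question is called \emph{output reachability}. For feed-forward ReLU networks and linear specifications it is decidable. The main theorem of \citet[Theorem~1]{SL23} says that it is undecidable for Message Passing Neural Networks (MPNN) that classify graphs of unbounded size. The same then holds for \emph{adversarial robustness}.

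Their proof starts from Post's Correspondence Problem (PCP) and represents a solution with one node per letter. The two words form the sides of a ladder, and a third chain of nodes matches up the tiles. Most of the work goes into forcing a graph to have this form. It takes three nested constraint systems in a logic introduced for the purpose, and a fragment of that logic is then translated into MPNN.

We show that this work can be avoided. Read as a decimal number, a whole word fits into one label entry, and appending a tile is an affine map. So we let every node hold an entire pair of words, and we check a single local condition: the pair arises by appending one tile, either to the empty pair or to the pair of a neighbour. Appending makes numbers larger, so in a finite graph these justifications lead back to the empty pair. Hence every node holds a pair that is really built from tiles, \emph{whatever the graph looks like}. It only remains to ask for a node whose two numbers are equal.

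Sect.~\ref{sec:prelim} fixes notation and Sect.~\ref{sec:overview} states the results. The complete proof is in Sect.~\ref{sec:proof}, and Sect.~\ref{sec:discussion} discusses its scope.

\subsection{Related Work}

The closest work is \citet{SL23}. We keep three of its ideas: starting from PCP, expressing a constraint by a non-negative function that has to vanish, and orienting an undirected path with three cyclically repeated colours. That paper also proves decidability for node classifiers over graphs of bounded degree, a separate result that we do not revisit.

\citet{BLMT24} prove several undecidability results for GNN by reductions from Hilbert's tenth problem and from two-counter machines, working with logics that have Presburger quantifiers. Their reduction from counter machines, like ours, lays out a computation in the input graph. \citet[Sect.~7.1]{Sch25} presents a reduction from Hilbert's tenth problem, and \citet{KL26} survey the area. These results concern graphs of unrestricted degree with labels from a finite set, so as stated they do not give the theorem for bounded degree. Our proof does, and it needs neither a translation from a logic nor the unsolvability of Hilbert's tenth problem. The only result it imports is that of \citet{Post46}.

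Turning PCP into arithmetic by reading words as numbers is a classical device, used by \citet{Pat70} for $3\times3$ matrices. \citet{BP08} prove undecidability of reachability for two-dimensional affine maps. Computing absolute values and minima with ReLU is also standard. Our contribution is the observation that, with these tools, the structure of the input graph does not have to be controlled at all.

\section{Preliminaries}
\label{sec:prelim}

We work in the model of \citet{SL23}. We let $\sN=\{0,1,2,\dotsc\}$ and write $\|x\|=\sum_j|x_j|$.

\paragraph{Undirected, labelled graphs.}
A \emph{graph} $\gG=(V,D,L)$ has a finite node set $V$, a symmetric edge relation $D$ and a labelling $L\colon V\to\sR^n$. For $v\in V$ we write
\[
x_v=L(v) \qquad\text{and}\qquad s_v=\sum_{u\,:\,(v,u)\in D}L(u).
\]
A \emph{path} has nodes $v_1,\dotsc,v_l$, where $l\ge1$, and edges exactly between consecutive nodes.

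\paragraph{Neural networks.}
A \emph{neural network} (NN) is a composition of layers, each of which applies a rational affine map and then $\relu(a)=\max(0,a)$ in every coordinate. Consider any tuple of non-negative functions, given by expressions built from rational affine maps, $\relu$, $|\cdot|$ and $\min$. An NN computing it can be read off from the expressions, using
\[
|a|=\relu(a)+\relu(-a),\qquad \min(a,b)=a-\relu(a-b),\qquad a=\relu(a)-\relu(-a).
\]
The third identity carries a value across a layer, and the $\relu$ of the last layer does not change a non-negative result. We therefore specify NN by such expressions.

\paragraph{Message passing neural networks.}
Each layer of a \emph{graph-classifier MPNN} $N$ replaces every label $x_v$ by the value of an NN on $(x_v,s_v)$. After the last layer, the labels of all nodes are summed and passed to a readout NN. One layer is enough for our proof. With layer $N_1$ and readout $N_r$, the output is
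\[
N(\gG)=N_r\Bigl(\sum_{v\in V}N_1(x_v,s_v)\Bigr).
\]

\paragraph{Specifications and formal verification.}
An \emph{input specification} $\varphi$ describes a set of graphs and an \emph{output specification} $\psi$ a set of vectors. The \emph{output reachability property} (ORP) $(N,\varphi,\psi)$ holds if $N(\gG)$ satisfies $\psi$ for some $\gG$ satisfying $\varphi$. The \emph{adversarial robustness property} (ARP) $(N,\varphi,\psi)$ holds if this is so for every such $\gG$. By $\orpg(\Phi,\Psi)$ and $\arpg(\Phi,\Psi)$ we denote the sets of these properties with $\varphi\in\Phi$ and $\psi\in\Psi$. A set of properties is \emph{formally verifiable} if an algorithm decides which of its members hold.

\section{Overview of Results}
\label{sec:overview}

Let $\phiunb$ be any set of input specifications with a member that is satisfied by all paths with labels in $\sN^9$. This member may admit any other graphs as well. Let $\Psi_{\mathsf{eq}}$ consist of the output specifications $y_j=b$ with $b$ an integer.

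\begin{theorem}[Section~\ref{sec:proof}]
\label{th:main}
$\orpg(\phiunb,\Psi_{\mathsf{eq}})$ is not formally verifiable. This holds already for MPNN with one layer, label dimension $9$ and a single output $y$, and for the output specification $y=0$.
\end{theorem}

\citet{SL23} prove this for the input specification $\mathsf{true}$, with a label dimension that grows with the PCP instance. In their Appendix~A they add that graphs of degree $4$ with natural-number labels suffice. Both $\mathsf{true}$ and ``degree at most $4$ and all label entries in $\sN$'' are covered by Theorem~\ref{th:main}, and so is the degree bound $2$.

We also recover their corollary on robustness. Let $\Psi_{\mathsf{class}}$ consist of the specifications $\bigvee_j\bigwedge_{j'\ne j}y_j>y_{j'}$, which require a unique largest output.

\begin{corollary}
\label{cor:arp}
$\arpg(\phiunb,\Psi_{\mathsf{class}})$ is not formally verifiable.
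\end{corollary}

\section{The Impossibility of Formally Verifying ORP and ARP, Even Over Paths}
\label{sec:proof}

We first restate PCP in terms of numbers. Then we write down an MPNN that can output $0$ exactly if the given instance is solvable.

\subsection{From PCP to Affine Maps}

An instance $P$ of PCP is a list of \emph{tiles} $(\alpha_1,\beta_1),\dotsc,(\alpha_k,\beta_k)$, which are pairs of words over a two-letter alphabet. We take the alphabet to be $\{1,2\}$. A \emph{solution} is a sequence $i_1,\dotsc,i_l$ with $l\geq1$ and $\alpha_{i_1}\dotsm\alpha_{i_l}=\beta_{i_1}\dotsm\beta_{i_l}$. It is undecidable whether an instance has a solution \citep{Post46}. We assume that no tile consists of two empty words, since such a tile is a solution by itself.

Let $\val(w)$ be the word $w$ read as a decimal number, with value $0$ for the empty word. As the digit $0$ is not used, $\val$ is injective. Define $f_1,\dotsc,f_k\colon\sR^2\to\sR^2$ by
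\[
f_i(p,q)=\bigl(10^{|\alpha_i|}\,p+\val(\alpha_i),\ 10^{|\beta_i|}\,q+\val(\beta_i)\bigr).
\]
The map $f_i$ appends the digits of tile $i$, so
\[
(f_{i_l}\circ\dotsb\circ f_{i_1})(0,0)=\bigl(\val(\alpha_{i_1}\dotsm\alpha_{i_l}),\ \val(\beta_{i_1}\dotsm\beta_{i_l})\bigr).
\]
Call the points of this form with $l\ge1$ \emph{generated}. They lie in $\sN^2$, and $P$ is solvable if and only if some generated point has two equal coordinates. Moreover, $\val(\alpha_i)+\val(\beta_i)>0$ gives
\begin{equation}
\label{eq:grow}
f_i(z)\in\sR_{\ge0}^2\quad\text{and}\quad\|f_i(z)\|>\|z\|\qquad\text{for all } z\in\sR_{\ge0}^2.
\end{equation}

\subsection{From Affine Maps to MPNN}

A node sees only the sum of its neighbours' labels. To let it single out one neighbour, we split each vector $x\in\sR^9$ into three blocks of length three, indexed by \emph{colours} $c\in\sZ_3$. Block $c$ consists of a number $\cnt_c(x)\in\sR$ followed by a point $\pt_c(x)\in\sR^2$. For $z\in\sR^2$, let $[z]_c$ be the vector with $(1,z)$ in block $c$ and zeros elsewhere. We say that a node labelled $[z]_c$ has colour $c$ and point $z$. If all labels in a graph have this form, then
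\begin{equation}
\label{eq:count}
\text{$\cnt_c(s_v)$ counts the neighbours of $v$ of colour $c$, and $\pt_c(s_v)$ is the sum of their points.}
\end{equation}

The MPNN $N_P$ has the single layer $N_1(x,s)=(\err(x,s),\hit(x))$ and the readout $N_r$, where
\begin{align*}
\err(x,s)&=\min_{c\in\sZ_3,\ 1\le i\le k}\Bigl(\bigl\|x-\bigl[f_i(\relu(\pt_c(s)))\bigr]_{c+1}\bigr\|+\relu(\cnt_c(s)-1)\Bigr),\\
\hit(x)&=\relu(1-|p-q|)\quad\text{for } (p,q)=\pt_0(x)+\pt_1(x)+\pt_2(x),\\[2pt]
N_r(a,b)&=\relu(a)+\relu(1-b).
\end{align*}
All three are non-negative expressions of the kind described in Sect.~\ref{sec:prelim}, so $N_P$ is an MPNN that can be computed from $P$. Non-negativity also gives
\begin{equation}
\label{eq:zero}
N_P(\gG)=0\quad\Longleftrightarrow\quad \err(x_v,s_v)=0\text{ for all }v\in V,\ \text{ and }\ \sum_{v\in V}\hit(x_v)\ge1.
\end{equation}

\begin{figure}[t]
\centering
$\begin{array}{c|ccc}
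 & \text{block }0 & \text{block }1 & \text{block }2\\ \hline
v_1 & \cdot & (1,\ 112,\ 11) & \cdot\\
v_2 & \cdot & \cdot & (1,\ 11221,\ 1122)\\
v_3 & (1,\ 11221112,\ 112211) & \cdot & \cdot\\
v_4 & \cdot & (1,\ 112211122,\ 112211122) & \cdot
\end{array}$
\caption{Labels of the path for the solution $1,3,1,2$ of the instance $(112,11),(2,122),(21,22)$, which is the example of \citet{SL23} with digits for letters. A dot stands for $(0,0,0)$.}
\label{fig:example}
\end{figure}

\begin{lemma}
\label{lem:complete}
If $P$ is solvable, then $N_P(\gG)=0$ for some path $\gG$ with labels in $\sN^9$.
\end{lemma}
\begin{proof}
Given a solution $i_1,\dotsc,i_l$, put $z_0=(0,0)$ and $z_t=f_{i_t}(z_{t-1})$. On the path $v_1,\dotsc,v_l$, label $v_t$ with $[z_t]_{t\bmod3}$, as in Figure~\ref{fig:example}. Fix $t$ and let $c=(t-1)\bmod3$. The node $v_{t+1}$, if it exists, does not have colour $c$. So block $c$ of $s_{v_t}$ is $(1,z_{t-1})$ if $t>1$ and $(0,z_0)$ if $t=1$. In both cases the term for $(c,i_t)$ in $\err(x_{v_t},s_{v_t})$ is zero. The coordinates of $z_l$ are equal, so $\hit(x_{v_l})=1$. Now apply~\eqref{eq:zero}.
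\end{proof}

\begin{lemma}
\label{lem:sound}
Let $\gG$ be an arbitrary graph with labels in $\sR^9$. If $N_P(\gG)=0$, then $P$ is solvable.
\end{lemma}
\begin{proof}
By~\eqref{eq:zero}, for every node $v$ there is a pair $(c,i)$, depending on $v$, for which both summands in $\err(x_v,s_v)$ are zero. The first summand shows that $x_v=[z_v]_{c+1}$ with $z_v=f_i(\relu(\pt_c(s_v)))\in\sR^2_{\ge0}$. Thus every node has a colour and a non-negative point, and~\eqref{eq:count} applies. The second summand then shows that $v$ has at most one neighbour of colour $c$. Hence
\[
z_v=f_i(0,0)\qquad\text{or}\qquad z_v=f_i(z_u)\ \text{ for a neighbour $u$ of $v$.}
\]
In the second case $\|z_u\|<\|z_v\|$ by~\eqref{eq:grow}. Induction over the finitely many nodes, in order of increasing $\|z_v\|$, therefore shows that every $z_v$ is generated.

By~\eqref{eq:zero}, some node $v$ has $\hit(x_v)>0$, so its point $z_v=(p,q)$ satisfies $|p-q|<1$. Generated points have integer coordinates. Hence $p=q$, and $P$ is solvable.
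\end{proof}

\paragraph{Proof of Theorem~\ref{th:main}.}
Fix $\varphi\in\phiunb$ that is satisfied by all paths with labels in $\sN^9$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, the ORP $(N_P,\varphi,y=0)$ holds if and only if $P$ is solvable. An algorithm for verifying these ORP would thus decide PCP. \qed

\paragraph{Proof of Corollary~\ref{cor:arp}.}
Give $N_P$ a second output that is constantly $0$, and take the same $\varphi$. The ARP with output specification $(y_1>y_2)\lor(y_2>y_1)$ holds if and only if $N_P(\gG)\neq0$ for all $\gG$ satisfying $\varphi$, that is, if and only if $P$ has no solution. \qed

\section{Summary and Applicability of Results}
\label{sec:discussion}

We obtained the impossibility theorem of \citet{SL23} from one explicit network and one induction. Three changes account for the saving. Storing both words in the same node removes the ladder and the chain that matches tiles. Using the growth~\eqref{eq:grow} to exclude circular justifications removes the node identifiers, the start and end markers and the node counts. Expressing disjunction by a minimum removes the discrete fragment of the logic and its gadgets. We close with two remarks on scope, on which the proof above does not depend.

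\paragraph{Dependency on the GNN model.}
The argument applies to every model that can express $N_P$, which takes one round of sum aggregation, one global sum and ReLU networks. Like the original proof, it relies on exact arithmetic and on labels of unbounded magnitude. It says nothing about quantised GNN with readout, whose verification is decidable \citep{CSST25}.

\paragraph{Dependency on the specifications.}
Lemma~\ref{lem:sound} holds for all graphs, so an input specification only has to leave room for a witness. If it requires strictly positive integer labels, we add $1$ to every entry of the witness and prepend a layer that maps each entry $a$ to $\relu(a-1)$.

The specification need not admit paths either. Replace $\err$ by $\min(\err,\|x\|)$ and $\hit$ by $\min(\hit,\|x\|)$. A node labelled with the zero vector now contributes nothing to any sum. At every other node the new error vanishes exactly if the old one does, and in that case $\|x\|\ge1$, so $\hit$ is unchanged. The modified network therefore outputs $0$ on $\gG$ exactly if $N_P$ does so on the subgraph induced by the nodes with non-zero labels. Consequently, output reachability is undecidable over every family of graphs with arbitrarily long induced paths, provided that all labellings with values in $\sN^9$ are allowed. Shortest paths are induced, so this includes every family of connected loop-free graphs of bounded degree and unbounded size.

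\end{document}
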